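# Sharp Asymptotic Risk Bounds for Identified Nonparametric Regression with Validation Data and No Error Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a regression function $g$ when some covariates are mismeasured and a validation sample without responses is available. We assume a finite second moment, the usual mean-independence conditions and the identifying completeness condition, but no error model, density or smoothness. Let $\sigma^2$ be the residual variance. A continuous function $\rho(\sigma^2)$ bounds the limiting mean integrated squared error of some estimator at every such distribution if and only if
$$\rho(v)\ge\int_0^\infty\{F(s)-1(s\ge v)\}^2ds\qquad\text{for all }v\ge0$$
for some distribution function $F$ on $[0,\infty)$. An explicit shrinkage of a regularized series estimator attains each of these bounds. On any submodel, $g$ can be estimated consistently exactly when the number $\sigma^2$ can. This is so for Poisson responses and for binomial responses with a known number of trials greater than one, but not for binary responses. For binary responses and continuous convex losses on a compact action set, a martingale inequality characterizes all attainable bounds that depend continuously on the distribution of the values of $g$.

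## 1. Introduction

Let a response $Y$ depend on covariates $(X,Z)$ through
$$Y=g(X,Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\qquad \sigma^2=E\varepsilon^2. \tag{1}$$
The covariate $Z$ is recorded exactly, while $X$ is replaced by a surrogate $W$ with
$$E(\varepsilon\mid W,Z)=0. \tag{2}$$
The data are a primary sample $\{(Y_i,W_i,Z_i)\}_{i=1}^N$ and an independent validation sample $\{(X_j,W_j,Z_j)\}_{j=N+1}^{N+n}$ from the same population. Validation data are collected so that the relation between $W$ and $X$ need not be specified. We ask how well $g$ can be recovered when nothing is specified beyond identification.

Without measurement error, Stone [2] showed that $g$ can always be estimated consistently. Devroye [3] proved an analogue for density deconvolution with a known error law. Validation data have mostly been studied for parametric regression functions (see [4]–[6]). A nonparametric estimator for one covariate is given in [7]. Our starting point [1] treats (1)–(2) by series estimation and Tikhonov regularization, and obtains a rate under smoothness of the joint density and a source condition. The same integral equation arises in instrumental regression, where consistency and rates are known in considerable generality [8]–[13], including for two samples [14] and observed covariates [15]. These nonparametric results restrict $g$ or the operator through compactness, source or link conditions, or assumed approximation rates. They give no guarantee when those restrictions fail.

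For a distribution function $F$ on $[0,\infty)$, put
$$C_F(v)=\int_0^\infty\{F(s)-1(s\ge v)\}^2\,ds. \tag{3}$$
This is the continuous ranked probability score of the forecast $F$ at the outcome $v$ (see [16]). We regard $F$ as a guess of $\sigma^2$. Under completeness and $EY^2<\infty$, we construct an estimator whose limiting risk is at most $C_F(\sigma^2)$. Our main result is the converse: every attainable bound that is a continuous function of $\sigma^2$ dominates some $C_F$.

In particular, the smallest such bound that vanishes for noiseless responses is $\sigma^2$. The prediction error is then at most $2\sigma^2$, which is the limiting error of the one-nearest-neighbour rule trained on error-free data [17], [18].

Several ideas come from elsewhere. Regularization by a norm constraint is Ivanov's method [19]. Deterministic obstructions to convergence appear in [20] and [21]. The topological approach to consistency goes back to [22], and category arguments to [23]. Hiding fine structure from a finite sample is familiar from [24], and realizing a martingale by oscillations at separated frequencies from [25]. To our knowledge, the characterizations of attainable risks and the estimators attaining them are new.

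Section 2 defines the estimator, Section 3 states the results and Section 4 gives examples. The proofs are in the Appendix.

## 2. Description of the Estimator

We take $X,W,Z$ in $[0,1]$. Every Euclidean space is Borel isomorphic to $[0,1]$, so the upper bounds that assume no smoothness also cover random vectors.

Write $V=(X,Z)$. Let $\nu$ be its law and $\nu_n$ its empirical law in the validation sample. The norms of $L_2(\nu)$ and $L_2(\nu_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. Put $M=EY^2$ and $\hat M=N^{-1}\sum_iY_i^2$. By (1),
$$\|g\|^2=M-\sigma^2. \tag{4}$$
This identity generally fails in instrumental regression, and the construction depends on it.

Let $\mathcal D_l$ be the dyadic partition of $[0,1]^2$ into $4^l$ squares, and $\mathcal S_l$ the space of functions constant on them. Set $k=\lfloor\log_5\min(n,N)\rfloor$ and
$$\hat D(h)^2=\sum_{l=0}^k2^{-l}\sum_{B\in\mathcal D_l}\Big[\frac1N\sum_iY_i1_B(W_i,Z_i)-\frac1n\sum_jh(V_j)1_B(W_j,Z_j)\Big]^2 .$$
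The pilot estimator is
$$\tilde g=\arg\min\Big\{\hat D(h)^2+k^{-1}\|h\|_n^2:\ h\in\mathcal S_k,\ \sup|h|\le b_k,\ \|h\|_n^2\le\hat M+k^{-1}\Big\}. \tag{5}$$
Here $b_k=k$, except that $b_k=1$ when it is known that $Y\in\{-1,1\}$. We set $\tilde g=0$ on squares containing no $V_j$, which makes the minimizer unique.

Let $\tilde g_l\in\mathcal S_l$ be the $\nu_n$-average of $\tilde g$ over each square of $\mathcal D_l$, again zero on empty squares. Put $\tilde g_{-1}=0$ and
$$s_l=\hat M+k^{-1}-\|\tilde g_l\|_n^2,\qquad\text{so that}\qquad s_{-1}\ge s_0\ge\dots\ge s_k\ge0 .$$
Our estimator is
$$\hat g_F=\sum_{l=0}^kw_l(\tilde g_l-\tilde g_{l-1}),\qquad w_l=\frac1{s_{l-1}-s_l}\int_{s_l}^{s_{l-1}}F(s)\,ds, \tag{6}$$
with $w_l=F(s_l)$ if $s_l=s_{l-1}$.

**Remark 2.1.** By (4), $s_l$ estimates the residual variance that would result if $\tilde g_l$ were the true function. Details that reduce it below $\sigma^2$ are spurious. Thus (6) weights each detail by the probability, under $F$, that it is genuine. The point mass at zero gives $\hat g_F=\tilde g$.

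## 3. Theoretical Properties

Let $\mathcal P$ be the set of all laws of $(X,W,Z,Y)$ satisfying the following assumptions.

**(A1)** $EY^2<\infty$, and (1) and (2) hold.

**(A2)** If $h\in L_2(\nu)$ and $E[h(X,Z)\mid W,Z]=0$, then $h=0$.

Assumption (A2) is completeness. It says that $E(Y\mid W,Z)=E[g(X,Z)\mid W,Z]$ has only one solution. Let $\mathcal P_b\subset\mathcal P$ consist of the laws with $Y\in\{-1,1\}$.

Limits are taken as $n\to\infty$, with $N=N(n)$ any nondecreasing sequence tending to infinity. An estimator is a sequence of measurable functions of the data and $(x,z)$.

**Theorem 3.1.** *For every $P\in\mathcal P$ there are random variables $e_n$, tending to zero almost surely and in mean square, such that simultaneously for all $F$,*
$$\|\hat g_F-g\|\le C_F(\sigma^2)^{1/2}+e_n. \tag{7}$$
*Moreover, $\tilde g\to g$ weakly in $L_2(\nu)$ almost surely. If $g$ is Hölder continuous with any positive exponent, then $E\|\tilde g-g\|^2\to0$.*

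Our lower bounds already hold on two small families. Identify $[0,1)$ with the circle $\mathbb T$, let $(X,Z)$ be uniform on $\mathbb T^2$, and let $Y=\pm1$ with conditional mean $g(X,Z)$, where $\sup|g|<1$. Let $U$ be independent of $(X,Z,Y)$ with a positive $C^\infty$ density $p$ on $\mathbb T$, and let $\mu:\mathbb T\to\mathbb R$ be continuous.

- **Case Z.** $W=X+\mu(Z)+U \pmod 1$. The function $g$ lies in the space $\mathcal G$ of functions on $\mathbb T^2$ whose $x$-derivatives of all orders $j\ge0$ exist and are jointly continuous. The seminorms of $\mathcal G$ are $\sup|\partial_x^jg|$.
- **Case X.** $W=X+\mu(X)+U\pmod 1$. Here $\mathcal G$ is the space of continuous functions of $x$ alone, with the supremum norm.

In either case let $\Theta\subset C(\mathbb T)\times C^\infty(\mathbb T)\times\mathcal G$ be the set of these triples $\theta=(\mu,p,g)$. It is open in a closed affine subspace of a Fréchet space, and so is a Baire space. Let $\Theta^*$ be the subset on which (A2) holds. Its laws belong to $\mathcal P_b$. Lemma A.3 shows that $\Theta^*$ is residual, meaning that it contains a dense $G_\delta$ set.

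**Theorem 3.2.** *Let $\rho:[0,\infty)\to[0,\infty)$ be continuous. There is an estimator $\hat g$ with*
$$\limsup_{n\to\infty}E\|\hat g-g\|^2\le\rho(\sigma^2)\qquad\text{for every }P\in\mathcal P \tag{8}$$
*if and only if $\rho\ge C_F$ for some distribution function $F$ on $[0,\infty)$.*

*The same equivalence holds when $\mathcal P$ is replaced by $\mathcal P_b$, or by $\Theta^*$ in either case. Then $\rho$ is defined on $[0,1]$ and $F$ is concentrated on $[0,1]$.*

So for binary responses no bound of the form (8) can be improved by knowing that the error is additive with a continuous bias depending only on $Z$, even if $g$ is also known to be smooth in $x$.

The next result treats other losses. Let $\mathbb A\subset\mathbb R^d$ be compact and convex. Let $c:\mathbb A\times[-1,1]\to\mathbb R$ be continuous, and convex in its first argument. For an $\mathbb A$-valued function $a$ put
$$R(a,g)=\int c\{a(v),g(v)\}\,d\nu(v),$$
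and let $\Lambda(g)$ be the law of $g(V)$.

**Theorem 3.3.** *Let $r$ be a weakly continuous real function on the probability laws on $[-1,1]$. The following are equivalent.*

1. *Some $\mathbb A$-valued estimator $\hat a$ satisfies $\limsup_nER(\hat a,g)\le r(\Lambda(g))$ at every law in $\mathcal P_b$.*
2. *Some such estimator satisfies this bound at every point of $\Theta^*$, in a given one of the two cases.*
3. *For every martingale $\xi_0,\dots,\xi_m$ taking finitely many values in $[-1,1]$, and every probability vector $(\pi_0,\dots,\pi_m)$,*
$$\sum_{i=0}^m\pi_i\,r(\operatorname{law}\xi_i)\ \ge\ E\min_{a\in\mathbb A}\sum_{i=0}^m\pi_i\,c(a,\xi_i). \tag{9}$$

For estimators that are consistent on smooth models, the error $\sigma^2$ is typical in the sense of category.

**Theorem 3.4.** *In Case Z, suppose that $E\|\hat g-g\|^2\to0$ at every point of $\Theta^*$ where $\mu$ and $g$ are $C^\infty$. Then $\limsup_nE\|\hat g-g\|^2\ge\sigma^2$ on a residual subset of $\Theta$.*

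By Theorem 3.1, $\tilde g$ satisfies this hypothesis and its limiting risk never exceeds $\sigma^2$. Hence Theorem 3.4 is sharp.

**Corollary 3.1.** *Let $\mathcal P_0$ be any subset of $\mathcal P$. There is an estimator with $\|\hat g-g\|\to0$ in probability at every $P\in\mathcal P_0$ if and only if there is a statistic with $\hat\sigma^2\to\sigma^2$ in probability at every $P\in\mathcal P_0$.*

## 4. Examples

The results concern limits at fixed distributions and assert no rates, so we illustrate them by exact calculations. Table 1 lists some of the bounds.

**Table 1.** Bounds on the limiting risk of $\hat g_F$. The last two rows are for $Y=\pm1$.

| Guess $F$ | $C_F(\sigma^2)$ |
|---|---|
| Point mass at $0$ | $\sigma^2$ |
| Point mass at $v_0$ | $\lvert\sigma^2-v_0\rvert$ |
| Uniform on $[0,1]$ | $\frac13-\sigma^2(1-\sigma^2)$ |
| Equal masses at $0$ and $1$ | $\frac14$ |

If $\rho(0)=0$ in Theorem 3.2, then $F\equiv1$, so $\rho(v)\ge v$. The first row is therefore the best bound that vanishes at zero.

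**Binary responses.** Every $F$ satisfies $C_F(0)+C_F(1)\ge\int_0^1\{(1-F)^2+F^2\}\ge\frac12$. Applying Theorem 3.2 to constant $\rho$ and using the last row gives
$$\inf_{\hat g}\ \sup_{P\in\mathcal P_b}\ \limsup_{n\to\infty}E\|\hat g-g\|^2=\frac14 .$$
The corresponding value is $1$ without data and $0$ without measurement error.

**Classification.** Let $a(v)\in[-1,1]$ mean that $+1$ is predicted with probability $\{1+a(v)\}/2$. The error probability is $R(a,g)$ with $c(a,b)=(1-ab)/2$. By weak convergence, at every law in $\mathcal P_b$ and almost surely,
$$R(\tilde g,g)\to\tfrac12(1-\|g\|^2)=2E\{P(Y=1\mid V)P(Y=-1\mid V)\}.$$
This is the Cover–Hart limit [17].

It is the smallest attainable bound $r$ in Theorem 3.3 that vanishes on the noiseless laws, which are those concentrated on $\{-1,1\}$. To see this, let $\xi_0$ have any finitely supported law $Q$, let $\xi_1=\pm1$, and take equal weights. Since $|\xi_0+\xi_1|=1+\xi_0\xi_1$, inequality (9) reads $r(Q)\ge\frac12(1-E\xi_0^2)$. Continuity extends this to all $Q$.

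**Quadratic variance functions.** Suppose $\operatorname{Var}(Y\mid V)=\alpha+\beta g+\gamma g^2$ with known coefficients and $\gamma\ne-1$. By (4),
$$\sigma^2=\frac{\alpha+\beta EY+\gamma EY^2}{1+\gamma}.$$
Corollary 3.1 then gives one estimator that is consistent at every such law in $\mathcal P$. This covers Poisson responses, gamma and negative binomial responses with known shape, and binomial responses with a known number $m\ge2$ of trials, for which $\gamma=-1/m$. A single trial gives the excluded value $\gamma=-1$.

**Normal noise of unknown variance.** Suppose that $g$ is bounded and $\varepsilon$ is normal and independent of $V$, as in the simulations of [1]. Put $\tau=(\log N)^{1/4}$. Then $Ee^{\tau Y}=\exp\{\sigma^2\tau^2/2+O(\tau)\}$, and the sample mean of $e^{\tau Y}$ has relative variance at most $N^{-1}\exp\{\sigma^2\tau^2+O(\tau)\}\to0$. Hence
$$2\tau^{-2}\log\Big(N^{-1}\sum_ie^{\tau Y_i}\Big)\to\sigma^2$$
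in probability (compare [26]). So $g$ is consistently estimable on this submodel of $\mathcal P$, whatever the measurement error.

## Appendix

### Proof of Theorem 3.1

Let $\Pi_l$ be the orthogonal projection of $L_2(\nu)$ onto $\mathcal S_l$, so that $\Pi_lg\to g$. By (2), the population version of $\hat D$ is
$$D_k(h)^2=\sum_{l=0}^k2^{-l}\sum_{B\in\mathcal D_l}\big[E\{(g-h)(V)1_B(W,Z)\}\big]^2\le2\|g-h\|^2 .$$

**Lemma A.1.** *There are random variables $\Delta_k$ such that $k^j\Delta_k\to0$ almost surely and in mean square for every $j$, and*
$$|\hat D(h)-D_k(h)|\le(1+\sup|h|)\Delta_k\quad(h\in\mathcal S_k),\qquad\sum_{A\in\mathcal D_k}|\nu_n(A)-\nu(A)|\le\Delta_k .$$

*Proof.* Let $a_B$ be the supremum, over sample sizes at least $5^k$, of the absolute error of the sample mean of $Y1_B(W,Z)$. Define $a_{AB}$ in the same way for $1_A(V)1_B(W,Z)$. Put
$$\Delta_k^2=\sum_{l=0}^k2^{-l}\sum_{B\in\mathcal D_l}\Big(a_B^2+4^k\sum_{A\in\mathcal D_k}a_{AB}^2\Big).$$
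The first inequality follows from the Cauchy–Schwarz and Minkowski inequalities. The second follows from the term $l=0$.

Sample means form reverse martingales, so Doob's inequality gives $E\Delta_k^2\le8(M+4^k)5^{-k}$. Hence $\sum_kk^{2j}E\Delta_k^2<\infty$. ∎

**Lemma A.2.** *Almost surely, $\tilde g\to g$ weakly. For each fixed $J$, almost surely, $\tilde g_J\to\Pi_Jg$ on every square of $\mathcal D_J$ with positive $\nu$-measure, and $s_J\to\sigma^2+\|g-\Pi_Jg\|^2$.*

*Proof.* Work on the event where the limits in Lemma A.1 hold and $\hat M\to M$. The sequence $\tilde g$ is bounded, because $\|\tilde g\|^2\le\hat M+k^{-1}+k^2\Delta_k$.

Fix $h=(1-\eta)\Pi_lg$ with $0<\eta<1$, taken to be zero on null squares. Either $\|h\|^2<M$ or $h=0$, so $h$ is eventually feasible in (5). Then $\hat D(\tilde g)^2\le\hat D(h)^2+k^{-1}\|h\|_n^2$, and Lemma A.1 gives
$$\limsup D_k(\tilde g)^2\le2\|g-h\|^2 .$$
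The right side is arbitrarily small. Every weak cluster point $g'$ therefore satisfies $E\{(g-g')(V)1_B(W,Z)\}=0$ for all dyadic squares $B$. By (A2), $g'=g$.

For $A\in\mathcal D_J$ and $k\ge J$ we have $|\int_A\tilde g\,d(\nu_n-\nu)|\le k\Delta_k$ and $|\nu_n(A)-\nu(A)|\le\Delta_k$. Together with weak convergence, this gives the limit of $\tilde g_J$. Null squares are almost surely empty, so $s_J\to M-\|\Pi_Jg\|^2$. Now use (4). ∎

We turn to (7). The differences $\tilde g_l-\tilde g_{l-1}$ are orthogonal in $L_2(\nu_n)$, with squared norms $s_{l-1}-s_l$. For $0\le J\le k$, Jensen's inequality gives
$$\begin{aligned}\|\hat g_F-\tilde g_J\|_n^2&=\sum_{l\le J}(1-w_l)^2(s_{l-1}-s_l)+\sum_{l>J}w_l^2(s_{l-1}-s_l)\\&\le\int_{s_J}^{s_{-1}}(1-F)^2+\int_{s_k}^{s_J}F^2\ \le\ C_F(s_J).\end{aligned}$$
The function $\hat g_F-\tilde g_J$ lies in $\mathcal S_k$ and is bounded by $2k(k+1)$. The triangle inequality in $L_2(0,\infty)$ gives $C_F(s_J)^{1/2}\le C_F(\sigma^2)^{1/2}+|s_J-\sigma^2|^{1/2}$. Thus (7) holds with
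$$e_n=\min_{0\le J\le k}\big\{|s_J-\sigma^2|^{1/2}+\|\tilde g_J-g\|\big\}+2k(k+1)\Delta_k^{1/2}.$$

By Lemma A.2, $\limsup e_n\le2\|g-\Pi_Jg\|$ for every $J$, so $e_n\to0$ almost surely. Taking $J=0$ shows that $e_n^2$ is at most a constant times $1+M+\hat M+k^4\Delta_k$, which is uniformly integrable. Hence $Ee_n^2\to0$.

Finally let $g$ be Hölder continuous. Choose $h_k\in\mathcal S_k$ with $\sup|h_k|\le\operatorname{ess\,sup}|g|$ and $\|h_k-g\|$ decaying geometrically in $k$. Almost surely,
$$\hat D(h_k)^2=o(k^{-1}),\qquad \|h_k\|_n^2=\|g\|^2+o(k^{-1}).$$
If $\sigma^2>0$, then $\hat M\to M>\|g\|^2$. If $\sigma^2=0$, then $Y$ is bounded, and Hoeffding's inequality gives $\hat M=\|g\|^2+o(k^{-1})$ almost surely. In both situations $h_k$ is eventually feasible.

Comparison in (5) now gives $\limsup\|\tilde g\|\le\|g\|$. With weak convergence this yields $\|\tilde g-g\|\to0$ almost surely. By (7), $\|\tilde g-g\|^2\le2\sigma^2+2e_n^2$, so the convergence also holds in mean square. ∎

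### Proof of Theorem 3.3

Clearly 1 implies 2.

**3 implies 1.** Under $\nu_n$, the functions $\tilde g_0,\dots,\tilde g_k$ form a martingale with finitely many values in $[-1,1]$. Let $\Lambda_n$ denote laws under $\nu_n$. For $\mathbb A$-valued functions $a$ that are constant on the squares of $\mathcal D_k$, put
$$\Gamma_l(a)=\int c(a,\tilde g_l)\,d\nu_n-r(\Lambda_n(\tilde g_l)).$$
Minimizing square by square and using (9) gives $\min_a\sum_l\pi_l\Gamma_l(a)\le0$ for every $\pi$. The $\Gamma_l$ are continuous and convex on a compact convex set, so the minimax theorem gives $\min_a\max_l\Gamma_l(a)\le0$. Let $\hat a$ be a measurable choice of minimizer.

For fixed $J$, Lemmas A.1 and A.2 yield
$$\limsup R(\hat a,\Pi_Jg)\le r(\Lambda(\Pi_Jg))\quad\text{almost surely}.$$
Since $c$ is uniformly continuous, $R(a,h)$ is $L_2$-continuous in $h$, uniformly in $a$. Let $J\to\infty$, and then take expectations using the reverse Fatou lemma.

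**2 implies 3.** We treat both cases together. Write $t=z$ in Case Z and $t=x$ in Case X, and put $\varphi(x,z)=x+\mu(t)\pmod1$. One validation observation and one primary observation have densities
$$p\{w-\varphi(x,z)\}\qquad\text{and}\qquad\frac12\int\{1+yg(x,z)\}\,p\{w-\varphi(x,z)\}\,dx. \tag{10}$$
For each $n$, the law of the data is therefore continuous in $\theta$ in total variation.

Call a probability measure on $\mathbb T$ *regular* if none of its Fourier coefficients vanishes. Convolutions of regular measures are regular. For a probability measure $\lambda$, write $\lambda\theta=(\mu,\lambda*p,g)$.

We use the following consequence of uniform continuity. For continuous $\Phi$ and integers $q\to\infty$,
$$\int_{\mathbb T}\Phi(u,qu)\,du\to\iint_{\mathbb T^2}\Phi(u,s)\,du\,ds. \tag{11}$$
The convergence is uniform in any further parameter that ranges over a compact set on which $\Phi$ is jointly continuous.

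**Lemma A.3.** *If $\lambda$ is regular, then $\{\theta:\lambda\theta\in\Theta^*\}$ is residual.*

*Proof.* Nonvanishing of one Fourier coefficient of $p$ is an open dense condition. So $\lambda*p$ is regular on a residual set. On that set, $E[h(X,Z)\mid W,Z]=0$ implies that for almost every $z$,
$$\int h(x,z)e^{2\pi ij\varphi(x,z)}dx=0\qquad\text{for all }j\in\mathbb Z .$$
In Case Z this gives $h=0$. In Case X it says that $h(\cdot,z)$ is orthogonal to $\Psi\circ\varphi$ for every continuous $\Psi$. It remains to show that these functions are dense in $L_2(\mathbb T)$ for a residual set of $\mu$.

Fix $f\in C(\mathbb T)$ and $\eta>0$. The set of $\mu$ for which $\|f-\Psi\circ\varphi\|<\eta$ for some continuous $\Psi$ is open. To see that it is dense, divide $\mathbb T$ into short arcs. A uniformly small change of $\mu$ makes $\varphi$ constant on a subarc filling almost all of each arc, with distinct constants on distinct arcs. Let $\Psi$ send each constant to a value of $f$ on the corresponding arc, and interpolate so that $\sup|\Psi|\le\sup|f|$. Then $\|f-\Psi\circ\varphi\|$ is as small as we wish. Intersecting over a countable dense set of $f$ and over rational $\eta$ finishes the proof. ∎

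The next lemma turns a bound at each point into a uniform bound on some open set. Write $\hat a_n$ for the estimator in statement 2.

**Lemma A.4.** *Let $\lambda$ be regular, $O\subset\Theta$ nonempty and open, and $\eta>0$. There are an open set $O''\subset O$, a point $(\mu_0,p_0,h)\in O''$ and an integer $n_0$ such that*
$$E_{\lambda\theta}R(\hat a_n,h)\le r(\Lambda(h))+\eta\qquad(\theta\in O'',\ n\ge n_0).$$

*Proof.* For each $j$, the set of $\theta=(\mu,p,g)$ satisfying
$$E_{\lambda\theta}R(\hat a_n,g)\le r(\Lambda(g))+\eta/2\qquad\text{for all }n\ge j$$
is closed. By Lemma A.3 these sets cover a residual set. By Baire's theorem one of them has an interior point $(\mu_0,p_0,h)$ in $O$. On a small neighbourhood of that point, replacing $g$ by $h$ changes each side by at most $\eta/4$, uniformly in $n$. ∎

The main step shows that a bound valid on an open set persists after a large, rapid oscillation is added to $g$, provided a little noise is added to $W$.

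**Lemma A.5.** *Let $O\subset\Theta$ be open, $(\mu_0,p_0,h)\in O$, and $\lambda$ a probability measure. There are a regular $\kappa$ and an open set $O'\subset\Theta$ with the following properties.*

*(a) For every $\theta\in O'$, every $n$ and every bounded statistic $T$,*
$$E_{(\kappa*\lambda)\theta}T\le\sup_{\theta'\in O}E_{\lambda\theta'}T .$$

*(b) Let $H:\mathbb T^3\to(-1,1)$ be continuous with $\int H(x,z,s)\,ds=h(x,z)$. Suppose that $h^{(q)}(x,z)=H(x,z,qx)$ belongs to $\mathcal G$ for all $q$. Then $(\mu_0,p_0,h^{(q)})\in O'$ for all large $q$.*

*Proof.* Choose $\delta\in(0,\frac12)$, an open neighbourhood $O_p$ of $p_0$, and a set
$$\mathcal U=\{u\in\mathcal G:\ \sup|\partial_x^ju|<\delta,\ 0\le j\le J\},$$
with $J=0$ in Case X, such that $O$ contains every triple with $\sup|\mu-\mu_0|<2\delta$, $p\in O_p$ and $g-h\in\mathcal U$.

Let $\kappa$ be a $C^\infty$ probability density that is positive exactly on $(-\delta',\delta')$, where $\delta'<\delta$. We can take it regular by rescaling a fixed such density. Indeed, the Fourier transform of that density is entire and has countably many zeros, so only countably many scales are excluded.

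Define
$$(B_\mu u)(x',z)=\frac{\int u(x,z)\,\kappa\{x'-\varphi(x,z)\}\,dx}{\int\kappa\{x'-\varphi(x,z)\}\,dx}.$$
In Case Z the denominator is one, and derivatives in $x'$ fall on $\kappa$. In Case X the denominator is continuous and positive, because $\varphi$ maps $\mathbb T$ continuously onto $\mathbb T$. In both cases $(\mu,u)\mapsto B_\mu u$ is continuous into $\mathcal G$. Therefore
$$O'=\{(\mu,p,g)\in\Theta:\ \sup|\mu-\mu_0|<\delta,\ p\in O_p,\ B_\mu(g-h)\in\mathcal U\}$$
is open. Applying (11) with $\kappa$ and its derivatives gives $B_{\mu_0}(h^{(q)}-h)\to0$ in $\mathcal G$. This proves (b).

For (a), fix $\theta=(\mu,p,g)\in O'$ and put $u=g-h$ and $\bar p=\lambda*p$. Let $\zeta(s)$ be the quantile of $\kappa$ of order $|2s-1|$, for $s\in[0,1]$. Then $\zeta$ is continuous on $\mathbb T$ and maps the uniform law to $\kappa$. For positive integers $K$ set
$$\mu_K(t)=\mu(t)+\zeta(Kt),\qquad g_K(x,z)=h(x,z)+(B_\mu u)\{\varphi(x,z)+\zeta(Kt),z\}.$$
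In Case Z, $g_K-h$ is a translate of $B_\mu u$ in $x$ by a continuous function of $z$. In Case X only its supremum norm matters. In both cases $g_K-h\in\mathcal U$, so $\theta_K=(\mu_K,p,g_K)\in O$.

Integrate the densities (10) for $\lambda\theta_K$ against continuous functions, and apply (11) in the variable $t$. In the limit, $\zeta(Kt)$ is replaced by an independent variable with density $\kappa$. This turns $\bar p$ into $\kappa*\bar p$ in the validation density and in the part of the primary density containing $1+yh$. The remaining part tends to $y/2$ times
$$\iint(B_\mu u)(x',z)\,\bar p(w-x')\,\kappa\{x'-\varphi(x,z)\}\,dx\,dx'=\int u(x,z)\,(\kappa*\bar p)\{w-\varphi(x,z)\}\,dx,$$
where the equality uses the definition of $B_\mu$. Since $h+u=g$, the two limits are exactly the densities (10) for $(\kappa*\lambda)\theta$.

All these densities are bounded by $\sup\bar p$. On the sample space, finite sums of products of continuous functions of the individual observations are dense in $L_1$. Hence $E_{\lambda\theta_K}T\to E_{(\kappa*\lambda)\theta}T$, which proves (a). ∎

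We first prove (9) for *smooth* martingales. By this we mean that $\xi_0\in(-1,1)$ is constant and
$$\xi_{i+1}=G_i(\xi_0,\dots,\xi_i,S_{i+1}),$$
where the $S_i$ are independent and uniform on $\mathbb T$, each $G_i:(-1,1)^{i+1}\times\mathbb T\to(-1,1)$ is $C^\infty$, and $\int G_i(b_0,\dots,b_i,s)\,ds=b_i$.

Fix $\eta>0$ and a weakly open neighbourhood $\mathcal N_m$ of the law of $(\xi_0,\dots,\xi_m)$. Appending the coordinate $G_i(\cdot,S_{i+1})$ is a continuous map on laws. Working backwards, let $\mathcal N_i$ be the preimage of $\mathcal N_{i+1}$ under this map. It is open and contains the law of $(\xi_0,\dots,\xi_i)$.

We construct regular measures $\lambda_i$, open sets $O_i$, integers $n_i$ and functions $h_i$ with three properties. First, $h_i$ is the third coordinate of a point of $O_i$. Second, the joint law of $(h_0,\dots,h_i)$ under the uniform measure lies in $\mathcal N_i$. Third,
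$$E_{\lambda_i\theta}R(\hat a_n,h_j)\le r(\Lambda(h_j))+\eta\qquad(\theta\in O_i,\ n\ge n_i,\ 0\le j\le i). \tag{12}$$

For $i=0$, let $\lambda_0$ be the point mass at zero. Apply Lemma A.4 to the nonempty open set $\{\theta:\Lambda(g)\in\mathcal N_0\}$.

Given stage $i$, apply Lemma A.5 to $O_i$, its point with third coordinate $h_i$, and $\lambda_i$. Put $\lambda_{i+1}=\kappa*\lambda_i$. By (a), the inequalities (12) for $j\le i$ hold on $O'$ with $\lambda_{i+1}$ in place of $\lambda_i$. Now take
$$H(x,z,s)=G_i\{h_0(x,z),\dots,h_i(x,z),s\}.$$
By (11), the law of $(h_0,\dots,h_i,h^{(q)})$ converges to a member of $\mathcal N_{i+1}$. With (b), this shows that the open set
$$\{\theta\in O':\ \operatorname{law}(h_0,\dots,h_i,g)\in\mathcal N_{i+1}\}$$
is nonempty. Lemma A.4, applied to this set and $\lambda_{i+1}$, supplies $O_{i+1}$, $h_{i+1}$ and $n_{i+1}\ge n_i$.

At stage $m$, fix one $\theta\in O_m$ and one $n\ge n_m$. Averaging (12) with weights $\pi_j$ gives
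$$\sum_j\pi_jr(\Lambda(h_j))+\eta\ \ge\ \int\min_{a\in\mathbb A}\sum_j\pi_jc\{a,h_j(v)\}\,dv .$$
Both sides are weakly continuous in the joint law of $(h_0,\dots,h_m)$. Shrinking $\mathcal N_m$ and $\eta$ proves (9) for smooth martingales.

It remains to approximate in law an arbitrary martingale with finitely many values. Prepend its mean with weight zero, and multiply it by $1-\eta$. For each history $y=(y_0,\dots,y_i)$ of positive probability, represent the conditional law of the next increment by a mean-zero step function on $\mathbb T$. Mollify this step function to a smooth mean-zero function $H_y$ that agrees with it outside a set of measure $\eta$. Then $|y_i+H_y|\le1-\eta$. Put
$$G_i(b,s)=b_i+\sum_y\chi_y(b)H_y(s),$$
where the $\chi_y$ are smooth, take values in $[0,1]$, satisfy $\chi_y(y)=1$, and have disjoint supports within distance $\eta/2$ of the points $y$.

These maps define a smooth martingale. Driven by the same $S_i$, it agrees with the rescaled martingale except with probability at most $(m+1)\eta$. Letting $\eta\to0$ proves (9). ∎

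### Proof of Theorem 3.2

Sufficiency follows from Theorem 3.1.

For necessity, suppose first that (8) holds on $\Theta^*$. Truncating $\hat g$ to $[-1,1]$ does not increase its risk. Apply Theorem 3.3 with
$$c(a,b)=(a-b)^2,\qquad r(Q)=\rho\Big(1-\int b^2\,dQ(b)\Big).$$
For $1\ge v_0\ge\dots\ge v_m\ge0$ there is a martingale with $\xi_i=\pm(1-v_i)^{1/2}$, because these moduli are nondecreasing. It satisfies $E(\xi_i-\xi_j)^2=|v_i-v_j|$. Also,
$$\min_a\sum_i\pi_i(a-\xi_i)^2=\frac12\sum_{i,j}\pi_i\pi_j(\xi_i-\xi_j)^2 .$$
Thus (9) gives
$$I(\pi):=\int\rho\,d\pi-\frac12\iint|u-u'|\,d\pi(u)\,d\pi(u')\ge0$$
for finitely supported laws $\pi$ on $[0,1]$. By continuity the same holds for all laws on $[0,1]$.

By weak compactness $I$ has a minimizer $\pi^*$. Let $F$ be its distribution function. The derivative of $I$ at $\pi^*$ towards the point mass at $v\in[0,1]$ is nonnegative, which says that
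$$\rho(v)\ge I(\pi^*)+\int|v-u|\,d\pi^*(u)-\frac12\iint|u-u'|\,d\pi^*(u)\,d\pi^*(u').$$
The last two terms together equal
$$\int_0^1\big\{|F(s)-1(s\ge v)|-F(s)(1-F(s))\big\}\,ds=C_F(v).$$
Since $I(\pi^*)\ge0$, we obtain $\rho\ge C_F$ on $[0,1]$. This proves the assertions for $\Theta^*$ and $\mathcal P_b$.

Now suppose that (8) holds on $\mathcal P$. Apply the result just proved to responses $\pm\sqrt M$, after rescaling. For each positive integer $M$ we get a distribution function $F_M$ with $\rho\ge C_{F_M}$ on $[0,M]$. By Helly's theorem, a subsequence of $F_M$ converges almost everywhere to a nondecreasing right-continuous function $F$ with values in $[0,1]$. Fatou's lemma gives $\rho\ge C_F$ on $[0,\infty)$. Finally, $\int_0^\infty(1-F)^2\le\rho(0)<\infty$ forces $F(\infty)=1$. ∎

### Proof of Theorem 3.4

We may assume $|\hat g|\le1$. Each set
$$A_j=\{\theta:\ E_\theta\|\hat g_n-g\|^2>1-\|g\|^2-j^{-1}\text{ for some }n\ge j\}$$
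is open, and the conclusion holds on $\bigcap_jA_j$. It suffices to show that $A_j$ meets every nonempty open set $O$.

Choose $(\mu_0,p_0,h)\in O$ with $\mu_0$ and $h$ of class $C^\infty$ and $p_0$ regular. Fix $0<\eta<1/(7j)$, and shrink $O$ around this point so that $\|g-h\|<\eta$ throughout $O$. Let $\omega$ be a positive smooth density on $\mathbb T$, and put
$$H(x,z,s)=2\int_0^{\{1+h(x,z)\}/2}\omega(s-u)\,du-1 .$$
Then $H$ is smooth, $|H|<1$ and $\int H\,ds=h$. If $\omega$ is sufficiently concentrated near zero, then $\iiint H^2>1-\eta$. By (11), $\|h^{(q)}-h\|^2>1-\|h\|^2-\eta$ for all large $q$.

Apply Lemma A.5 with $\lambda$ the point mass at zero, and fix such a $q$ with $(\mu_0,p_0,h^{(q)})\in O'$. The point $(\mu_0,\kappa*p_0,h^{(q)})$ is smooth. It lies in $\Theta^*$ because $\kappa*p_0$ is regular. So $\hat g$ is consistent there, and for some $n\ge j$ this point satisfies
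$$E\|\hat g_n-h\|^2>1-\|h\|^2-\eta .$$
By Lemma A.5(a), the same inequality holds at some $\theta=(\mu,p,g)\in O$. Replacing $h$ by $g$ changes the left side by at most $4\eta$ and the right side by at most $2\eta$. Hence $\theta\in A_j$. ∎

### Proof of Corollary 3.1

Given $\hat\sigma^2$, let $F$ be the point mass at $\max(\hat\sigma^2,0)$. Since (7) holds simultaneously for all $F$,
$$\|\hat g_F-g\|\le|\hat\sigma^2-\sigma^2|^{1/2}+e_n\to0\quad\text{in probability}.$$

Conversely, compute a consistent $\hat g$ from $\lfloor n/2\rfloor$ validation observations and $N(\lfloor n/2\rfloor)$ primary observations. Let $\|\cdot\|_*$ be the empirical norm on the remaining validation observations. The conditional mean of $\|\hat g-g\|_*^2$ given $\hat g$ is $\|\hat g-g\|^2$. By the conditional Markov inequality, $\|\hat g-g\|_*\to0$ in probability. The law of large numbers and (4) then give $\hat M-\|\hat g\|_*^2\to\sigma^2$ in probability. ∎

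## References

[1] The source article, on regularized series estimation in nonparametric regression with partly mismeasured covariates and validation data. Its title and authors are omitted from the copy supplied.

[2] Stone, C.J. (1977) Consistent nonparametric regression. *Ann. Statist.*, 5.

[3] Devroye, L. (1989) Consistent deconvolution in density estimation. *Canad. J. Statist.*, 17.

[4] Carroll, R.J. and Wand, M.P. (1991) Semiparametric estimation in logistic measurement error models. *J. Roy. Statist. Soc. B*, 53.

[5] Lee, L.-F. and Sepanski, J.H. (1995) Estimation of linear and nonlinear errors-in-variables models using validation data. *J. Amer. Statist. Assoc.*, 90.

[6] Chen, X., Hong, H. and Tamer, E. (2005) Measurement error models with auxiliary data. *Rev. Econ. Stud.*, 72.

[7] Du, L., Zou, C. and Wang, Z. (2011) Nonparametric regression function estimation for errors-in-variables models with validation data. *Statist. Sinica*, 21.

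[8] Newey, W.K. and Powell, J.L. (2003) Instrumental variable estimation of nonparametric models. *Econometrica*, 71.

[9] Hall, P. and Horowitz, J.L. (2005) Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.*, 33.

[10] Darolles, S., Fan, Y., Florens, J.-P. and Renault, E. (2011) Nonparametric instrumental regression. *Econometrica*, 79.

[11] Chen, X. and Reiss, M. (2011) On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27.

[12] Chen, X. and Pouzo, D. (2012) Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, 80.

[13] Babii, A. and Florens, J.-P. Is completeness necessary? Estimation in nonidentified linear models. arXiv:1709.03473.

[14] Meunier, D., Li, Z., Christensen, T. and Gretton, A. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

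[15] Shen, Z., Chen, Z., Meunier, D., Steinwart, I., Gretton, A. and Li, Z. Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.

[16] Gneiting, T. and Raftery, A.E. (2007) Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.*, 102.

[17] Cover, T.M. and Hart, P.E. (1967) Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 13.

[18] Cover, T.M. (1968) Estimation by the nearest neighbor rule. *IEEE Trans. Inform. Theory*, 14.

[19] Ivanov, V.K. (1962) On linear problems which are not well-posed. *Soviet Math. Dokl.*, 3.

[20] Bakushinskii, A.B. (1984) Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, 24.

[21] Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O. and Seidel, M. Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

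[22] Le Cam, L. and Schwartz, L. (1960) A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, 31.

[23] Freedman, D.A. (1965) On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.*, 36.

[24] Ritov, Y. and Bickel, P.J. (1990) Achieving information bounds in non and semiparametric models. *Ann. Statist.*, 18.

[25] Bourgain, J. (1983) Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.*, 21.

[26] Matias, C. (2002) Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.*, 6.
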